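# Convergence of the implicit box scheme for subsonic gas flow with shocks

Claude

*Autonomous unpublished manuscript*

## Abstract

The implicit box scheme is used to simulate gas networks, but the convergence theorem of Kolb, Lang and Bales covers only scalar balance laws. We prove strong convergence of a subsequence to an entropy solution for the barotropic Euler system with Lipschitz friction. The mesh condition is the scalar one, $\Delta x/\Delta t\le 2\lambda_{min}$, up to a term of order $\Delta x$. Neither bounded variation nor an upper bound on $\Delta t/\Delta x$ is needed. For pressure laws with one inflection point of suitable sign and data in a subsonic square of Riemann invariants, nothing is assumed about the discrete solution. The isothermal law is covered as long as the computed pressure stays above a prescribed bound. For isothermal networks whose computed states stay in an explicit subsonic range, we also show that the limit satisfies the boundary, junction and compressor conditions.

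## 1 Introduction

Transient gas flow in a pipeline is slow compared with the speed of sound, so implicit discretizations are attractive. Kolb, Lang and Bales [10, 11] use a box scheme of Preissmann type for the isothermal Euler equations with friction. Their convergence theorem [10, Proposition 4] concerns a scalar law with $f'\ge\lambda_{min}>0$ and $\Delta x/\Delta t\le2\lambda_{min}$. Its proof uses monotonicity, data of bounded variation and a bounded mesh ratio. It does not apply to the gas equations, whose two characteristic speeds have opposite signs.

For systems with shocks, compensated compactness gives convergence of explicit schemes such as the Lax-Friedrichs scheme [5], and of an implicit discretization of elastodynamics in time only [4]. On networks, front tracking yields solutions of small variation [2], error estimates for a mixed finite element method are known for smooth flows [7], and a kinetic approximation leads to coupling conditions in the form of inequalities for entropy fluxes [8]. We know of no convergence result for the box scheme that covers a system beyond the formation of shocks.

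We prove such results here. The starting point is an intermediate state in every box, which takes each Riemann invariant from its downwind end (see section 3). Expanding the scheme around this state gives a maximum principle and an exact entropy balance for jumps of finite size. This leads to three results.

- If the pressure law has one inflection point, in the sense of condition (P) below, and the data lie in a subsonic square of Riemann invariants, the scheme is uniquely solvable in this square for all times. A subsequence converges to an entropy solution (Theorem 1 in section 4).
- The isothermal law agrees with such a law above any given minimal pressure. For data in an explicit subsonic set, the same conclusions therefore hold as long as the computed pressure respects this bound (Corollary 1).
- On isothermal networks, if the computed states stay in an explicit subsonic range, a subsequence converges in the pipes and at the nodes, and the limit satisfies the coupling conditions (Theorem 2 in section 5).

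The bounds in the last two results are hypotheses. They can be checked on a computed solution, and bounds of this kind are imposed in the optimization model of [10], but we do not derive them from the data. Unlike in the scalar case, we do not claim that the limit is unique.

## 2 Model

We consider the system

$$u_t+f(u)_x=g(u),\qquad u=\begin{pmatrix}\rho\\ m\end{pmatrix},\quad f(u)=\begin{pmatrix}m\\ P\end{pmatrix},\quad g(u)=\begin{pmatrix}0\\-R(u)\end{pmatrix},\tag{1}$$

where $\rho>0$ is the density, $v=m/\rho$ the velocity and $P=m^2/\rho+p(\rho)$. The pressure $p$ is smooth, with sound speed $c=\sqrt{p'}>0$. The friction $R$ is locally Lipschitz and satisfies $mR(u)\ge0$. This includes $R=\mathrm{const}\cdot m|m|/\rho$, and also Colebrook's law once it is joined to a laminar law near $m=0$.

The characteristic speeds are $\lambda_\pm=v\pm c$. For a reference density $\rho_*$, the Riemann invariants are

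$$w=k+v,\qquad z=k-v,\qquad k(\rho)=\int_{\rho_*}^{\rho}\frac{c(s)}{s}\,ds .$$

Writing $u=U(w,z)$, we have

$$U_w=\frac{\rho}{2c}\begin{pmatrix}1\\ \lambda_+\end{pmatrix},\quad U_z=\frac{\rho}{2c}\begin{pmatrix}1\\ \lambda_-\end{pmatrix},\quad \nabla w=\frac{(-\lambda_-,1)}{\rho},\quad \nabla z=\frac{(\lambda_+,-1)}{\rho},\tag{2}$$

and $f'U_w=\lambda_+U_w$, $f'U_z=\lambda_-U_z$. We fix $M>0$ with $\pm M$ in the range of $k$ and set

$$K=\{|w|\le M,\ |z|\le M\}=\{|k|+|v|\le M\}.$$

Throughout, $K$ is assumed to be subsonic:

$$\lambda_{min}:=\min_K\,(c-|v|)>0 .$$

We treat two kinds of pressure laws:

- **(P)** $(\rho-\rho_*)\,(\rho c)'(\rho)>0$ for $\rho\ne\rho_*$. In this case $p$, as a function of $1/\rho$, has a single inflection point.
- **(I)** $p=c^2\rho$ with constant $c$.

Let $\hat K$ be the convex hull of $K$. An *entropy pair* is a pair $(\eta,F)$ of $C^2$ functions near $\hat K$ with $F'=\eta'f'$. It is *convex* if $\eta''\ge0$ on $\hat K$. The energy $\eta_E=m^2/(2\rho)+\rho\int_{\rho_*}^\rho p(s)s^{-2}ds$ is a uniformly convex entropy.

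Let $I$ be an open interval. A measurable function $u:I\times[0,t_{end})\to K$ is an *entropy solution* with initial data $u_0$ if

$$\iint\big[\eta(u)\phi_t+F(u)\phi_x+\eta'(u)g(u)\phi\big]\,dx\,dt+\int\eta(u_0)\,\phi(x,0)\,dx\ge0\tag{3}$$

for all convex pairs and all $0\le\phi\in C_0^1(I\times[0,t_{end}))$. The entropies $\pm\rho$ and $\pm m$ give the weak form of (1).

## 3 Discretization

We put

$$r=\frac{\Delta t}{\Delta x},\qquad \mu=\frac{\Delta x}{2\Delta t},\qquad u_{j-1/2}=\frac{u_{j-1}+u_j}{2}.$$

The box scheme [10, (13)] is

$$T(u^n)_j=u^{n-1}_{j-1/2},\qquad T(u)_j:=u_{j-1/2}+r\big(f(u_j)-f(u_{j-1})\big)-\frac{\Delta t}{2}\big(g(u_{j-1})+g(u_j)\big).\tag{4}$$

We write $u_h$ for the step function which equals $u^n_{j-1/2}$ on the box $((j-1)\Delta x,j\Delta x)\times((n-1)\Delta t,n\Delta t]$. The mesh condition of the scalar theory is $\mu\le\lambda_{min}$.

For a box with end values $a=u_{j-1}$ and $b=u_j$ in $K$, we define the intermediate state

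$$u^*=U(w^*,z^*)\in K,\qquad w^*=w(b),\quad z^*=z(a).$$

It is joined to $a$ and to $b$ by integral curves of the eigenvectors, as in the flux of Osher and Solomon [12]. These curves lie in $K$. Integrating $u$ and $f(u)$ along them and using $r\mu=1/2$, we obtain

$$\begin{aligned}T(u)_j-u^*={}&-r\int_{w^*}^{w(a)}\big[(\lambda_+-\mu)U_w\big](w,z^*)\,dw-r\int_{z^*}^{z(b)}\big[(|\lambda_-|-\mu)U_z\big](w^*,z)\,dz\\&-\frac{\Delta t}{2}\big(g(a)+g(b)\big).\end{aligned}\tag{5}$$

The condition $\mu\le\lambda_{min}$ makes the weights in both integrals nonnegative.

## 4 Stability analysis and convergence results

In place of total variation bounds, we use the following result (see [5] and the chapter on compensated compactness in [3]).

**Theorem (DiPerna):** Let $\sigma\in C^\infty(\mathbb R)$ satisfy $\sigma'>0$ and $(\tau-\tau_*)\sigma''(\tau)>0$ for $\tau\neq\tau_*$. Let $\langle\cdot\rangle$ denote integration against a compactly supported probability measure in the $(\tau,v)$-plane. If

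$$\langle\eta_1F_2-\eta_2F_1\rangle=\langle\eta_1\rangle\langle F_2\rangle-\langle\eta_2\rangle\langle F_1\rangle\tag{6}$$

for all smooth entropy pairs of the system $\tau_t-v_y=0$, $v_t-\sigma(\tau)_y=0$, then the measure is a point mass.

### Existence of a unique solution

Under (P), the set $K$ is an invariant region of the viscous equations in the sense of [1]. We show that the box scheme also preserves it.

**Proposition 1 (existence, uniqueness and invariance):** Assume (P). There are constants $C_0,\Delta t_0>0$, depending only on $K$, $p$ and $R$, such that for

$$\Delta t\le\Delta t_0,\qquad \mu\le\lambda_{min}-C_0\Delta x\tag{7}$$

and every $u^{n-1}\in K^{\mathbb Z}$, the scheme (4) has exactly one solution $u^n\in K^{\mathbb Z}$.

*Proof:* The proof has four parts.

*a) $K$ is convex.* We have $K=\{|m|\le\rho(M-|k|)\}$ and $(\rho k)''=(\rho c)'/\rho$. By (P), the function $\rho(M-|k|)$ is concave on both sides of $\rho_*$. At $\rho_*$ its slope jumps downwards.

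*b) $T$ is injective on $K^{\mathbb Z}$.* Let $T(u)=T(u')$, and let $\delta$ denote differences between the two sequences. Then $\delta P_j=\alpha_j\delta\rho_j+\beta_j\delta m_j$, where $\alpha_j\ge\lambda_{min}^2$ and $\beta_j$ are the means of $c^2-v^2$ and $2v$ over the segment from $u_j$ to $u_j'$.

Set $Z_j=(X_j,Y_j)^T=(\delta P_j,-\delta m_j)^T$. Since $|\delta R_j|\le C|Z_j|$, we can write $\delta R_j$ as a linear form in $Z_j$ with bounded coefficients. Thus $T(u)=T(u')$ becomes

$$Z_j-Z_{j-1}=\mu\,(B_jZ_j+B_{j-1}Z_{j-1}),\qquad B_j=\begin{pmatrix}O(\Delta t)&1+O(\Delta t)\\ 1/\alpha_j&\beta_j/\alpha_j\end{pmatrix}.\tag{8}$$

For $s=\pm\mu$ we have $|s|\Delta t=\Delta x/2$, so that

$$\alpha_j\det(\mathrm{Id}+sB_j)=\alpha_j+s\beta_j-s^2+O(\Delta x).$$

Here $\alpha_j+s\beta_j-s^2$ is the mean of $c^2-(v-s)^2$, which is at least $\lambda_{min}C_0\Delta x$. Both determinants are therefore positive for large $C_0$.

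For small $\Delta t_0$, the off-diagonal entries of $B_j$ and the first diagonal entry of $\mathrm{Id}\pm\mu B_j$ are positive. The sign of the determinant then makes the second diagonal entry positive as well. Hence $\mathrm{Id}+\mu B_j$ and $(\mathrm{Id}-\mu B_j)^{-1}$ have nonnegative entries. Moreover, choosing first $\Lambda$ large and then $\Delta t_0$ small, the row vector $\ell=(\Lambda,1)$ satisfies $\ell B_j\ge\kappa\ell$ componentwise for some $\kappa>0$.

Suppose that $Z_i\ne0$ has nonnegative components. By (8), so does $Z_j$ for all $j>i$, and $\ell Z_j\ge(1+\mu\kappa)\,\ell Z_{j-1}$. This contradicts the boundedness of $Z$. The same argument applies to $-Z$. If $X_iY_i<0$, we apply it to $\pm(X_{-j},-Y_{-j})^T$, which solves a recursion of the form (8) with the signs of the diagonal entries reversed. Thus $Z=0$ and $u=u'$.

*c) If $u\in K^{\mathbb Z}$ and all $T(u)_j$ lie in the interior of $K$, then so do all $u_j$.* The reflection $(x,m)\mapsto(-x,-m)$ preserves the scheme and our assumptions, and it exchanges $w$ and $z$. It therefore suffices to exclude $w(u_j)=\epsilon M$ with $\epsilon=\pm1$.

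In that case, $b=u_j$ and $u^*$ lie on the side $\{w=\epsilon M\}$ of $K$, on which $\epsilon k\ge0$ and $\epsilon v\ge0$. The function $\epsilon w$ attains its maximum over the convex set $K$ at $u^*$. By (2), the vector $\xi=\epsilon(-\lambda_-(u^*),1)$ is thus an outer normal there, and

$$\xi\cdot(T(u)_j-u^*)<0 .\tag{9}$$

We now multiply (5) by $\xi$ and treat the three terms in turn.

First, $\epsilon\,\xi\cdot U_w=\frac{\rho}{2c}(\lambda_+-\lambda_-(u^*))\ge C_1>0$ and $\epsilon(w(a)-w^*)\le0$. By (7), the first term contributes at least $C_0C_1\Delta t\,|w(a)-w^*|$.

Second, $\partial_z\lambda_-=-(\rho c)'/(2c)$, so (P) shows that $\epsilon\lambda_-$ is nonincreasing in $z$ along the side. Since $\xi\cdot U_z=\epsilon\frac{\rho}{2c}(\lambda_--\lambda_-(u^*))$, we get $(z-z^*)\,\xi\cdot U_z\le0$. The second term is therefore nonnegative.

Third, $\epsilon R(b)\ge0$ and $\epsilon R(u^*)\ge0$. The Lipschitz continuity of $R$ gives $\frac{\Delta t}{2}\epsilon(R(a)+R(b))\ge-C_2\Delta t\,|w(a)-w^*|$.

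For $C_0\ge C_2/C_1$ the sum is nonnegative, which contradicts (9).

*d) Existence.* We first restrict $T$ to $N$-periodic sequences and put $O=(\operatorname{int}K)^N$. By b) and invariance of domain, $T(O)\cap O$ is open. By c), it equals $T(K^N)\cap O$ and is therefore closed in $O$. It contains the constant sequence $(\rho_*,0)$. Since $O$ is connected, $O\subset T(K^N)$, and compactness gives $K^N\subset T(K^N)$.

By a), the right-hand side of (4) belongs to $K^{\mathbb Z}$. We approximate it pointwise by periodic sequences in $K^{\mathbb Z}$ and take a pointwise convergent subsequence of the corresponding solutions. ∎

### Stability properties

The next result needs neither (P) nor (I).

**Proposition 2 (entropy stability):** Let $\mu\le\lambda_{min}$, and let (4) hold in a box whose four corner values lie in $K$. Write $a=u^n_{j-1}$ and $b=u^n_j$. For an entropy pair, define $D_\eta$ by

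$$\eta(u^n_{j-1/2})-\eta(u^{n-1}_{j-1/2})+r\big(F(b)-F(a)\big)+D_\eta=\Delta t\,\eta'(u^*)\frac{g(a)+g(b)}{2}.\tag{10}$$

Then $D_\eta\ge0$ for every convex pair. Moreover, with $D=D_{\eta_E}$ and constants independent of the mesh,

$$|b-a|^2+|u^n_{j-1/2}-u^{n-1}_{j-1/2}|^2\le CD,\qquad |D_\eta|\le C_\eta D\quad\text{for every pair.}\tag{11}$$

*Proof:* We introduce the relative quantities

$$\eta^*(u)=\eta(u)-\eta(u^*)-\eta'(u^*)(u-u^*),\qquad F^*(u)=F(u)-F(u^*)-\eta'(u^*)(f(u)-f(u^*)).$$

Multiplying (4) by $\eta'(u^*)$ and using $r\mu=1/2$, we find

$$D_\eta=\eta^*(u^{n-1}_{j-1/2})+\Big[\frac{\eta(a)+\eta(b)}{2}-\eta\Big(\frac{a+b}{2}\Big)\Big]+r\,(F^*-\mu\eta^*)(a)-r\,(F^*+\mu\eta^*)(b).\tag{12}$$

Let $\eta$ be convex. The first two terms are then nonnegative. For the third, we integrate along $z=z^*$ and suppress this argument:

$$(F^*-\mu\eta^*)(a)=\int_{w^*}^{w(a)}(\lambda_+(w)-\mu)\int_{w^*}^{w}\eta''(U(s))\big[U_w(s),U_w(w)\big]\,ds\,dw .$$

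The matrix $\eta''f'$ is symmetric, so $\eta''[U_w,U_z]=0$ at every point. Decomposing $U_w(w)$ in the basis $U_w(s),U_z(s)$ by means of (2) gives

$$\eta''(U(s))\big[U_w(s),U_w(w)\big]=\frac{\rho(w)\,\big(\lambda_+(w)-\lambda_-(s)\big)}{2c(w)\rho(s)}\;\eta''(U(s))\big[U_w(s),U_w(s)\big].$$

This is nonnegative because $\lambda_+>0>\lambda_-$ throughout $K$. Hence the third term of (12) is nonnegative for either sign of $w(a)-w^*$. The same computation along $w=w^*$, with weight $|\lambda_-|-\mu$, gives $-(F^*+\mu\eta^*)(b)\ge0$.

For $\eta=\eta_E$, the first two terms of (12) control $|u^{n-1}_{j-1/2}-u^*|^2$ and $|b-a|^2$. Since $|u^*-b|\le C|a-b|$, the first estimate in (11) follows. The second holds because $D_\eta$ is linear in the pair and $C_\eta\eta_E\pm\eta$ is convex for large $C_\eta$. ∎

### Convergence results

We first transfer DiPerna's theorem to Eulerian variables, using the correspondence of entropies from [15].

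**Lemma 1:** Assume (P) or (I). Let $(u_h)$ be a sequence of measurable functions with values in $\hat K$ on an open set. Suppose that, for every entropy pair, $\eta(u_h)_t+F(u_h)_x$ is the sum of a locally bounded sequence of measures and a sequence tending to zero in $H^{-1}_{loc}$. Then a subsequence converges almost everywhere.

*Proof:* The entropy productions are bounded in $W^{-1,\infty}$, so Murat's lemma makes them precompact in $H^{-1}_{loc}$. By the div-curl lemma, the Young measure $\nu$ of a subsequence satisfies (6) almost everywhere for all pairs of (1). Both lemmas can be found in [3].

Put $\tau=1/\rho$. The function $-p(1/\tau)$, restricted to a compact neighbourhood of the relevant range, extends to a function $\sigma$ as in DiPerna's theorem. In case (I) we place $\tau_*$ to the right of this neighbourhood.

Each pair $(\tilde\eta_i,\tilde F_i)$ of the Lagrangian system gives the pair $\eta_i=\rho\tilde\eta_i$, $F_i=m\tilde\eta_i+\tilde F_i$ of (1). Relation (6) for $(\rho,m)$ and $(\eta_i,F_i)$ reads $\langle\rho\rangle\langle F_i\rangle=\langle\rho\tilde F_i\rangle+\langle m\rangle\langle\eta_i\rangle$. Inserting this into (6) for the pairs $i=1,2$ yields

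$$\langle\rho\rangle\big\langle\rho(\tilde\eta_1\tilde F_2-\tilde\eta_2\tilde F_1)\big\rangle=\langle\rho\tilde\eta_1\rangle\langle\rho\tilde F_2\rangle-\langle\rho\tilde\eta_2\rangle\langle\rho\tilde F_1\rangle .$$

Thus $\rho\nu/\langle\rho\rangle$ is a point mass, and so is $\nu$. ∎

The following proposition holds regardless of boundary conditions.

**Proposition 3 (compactness and consistency):** Assume (P) or (I). Let $I=\mathbb R$, or let $I=(0,L)$ with grid points at both ends. Consider a sequence of $K$-valued solutions of (4) on grids covering $I\times[0,t_{end})$, with $\Delta t\to0$, $\mu\le\lambda_{min}$ and $u_h(\cdot,0)\to u_0$ in $L^1_{loc}$. Then a subsequence converges almost everywhere to an entropy solution $u$.

Moreover, there is a locally finite measure $\mathfrak m$ on $\bar I\times[0,t_{end})$ such that, for every pair,

$$|\eta(u)_t+F(u)_x|\le C_\eta\,\mathfrak m\quad\text{in } I\times(0,t_{end}).\tag{13}$$

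*Proof:* We define three functions box by box. Let $E_h$ interpolate $\eta(u^{n-1}_{j-1/2})$ and $\eta(u^n_{j-1/2})$ linearly in $t$. Let $Q_h$ interpolate $F(u^n_{j-1})$ and $F(u^n_j)$ linearly in $x$. Let $S_h$ be the right-hand side of (10) divided by $\Delta t$. Since $E_h$ is continuous in $t$ and $Q_h$ in $x$, (10) says that

$$\partial_tE_h+\partial_xQ_h=S_h-D_\eta/\Delta t\tag{14}$$

in the sense of distributions.

We take $\eta=\eta_E$ and integrate (14) against a nonnegative cutoff function in $C^1_0(\bar I\times[0,t_{end}))$. The functions $E_h$, $Q_h$, $S_h$ and their boundary values are uniformly bounded. Hence $D/\Delta t$ is bounded in $L^1_{loc}(\bar I\times[0,t_{end}))$. By (11), the same holds for every $D_\eta/\Delta t$, and

$$|E_h-\eta(u_h)|+|Q_h-F(u_h)|+|S_h-\eta'(u_h)g(u_h)|\le C\sqrt D .$$

The right-hand side is $O(\sqrt{\Delta t})$ in $L^2_{loc}$. Thus (14) verifies the hypothesis of Lemma 1, and a subsequence converges almost everywhere. The limit takes values in $K$, since $\operatorname{dist}(u_h,K)\le C\sqrt D$.

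For convex pairs we have $D_\eta\ge0$, and passing to the limit in the weak form of (14) gives (3). For $\mathfrak m$ we take Lebesgue measure plus a weak limit of $D/\Delta t$. ∎

**Theorem 1 (Cauchy problem):** Assume (P). Let $u_0:\mathbb R\to K$ be measurable, and let $u_j^0$ be its mean over $((j-\frac12)\Delta x,(j+\frac12)\Delta x)$. For every mesh satisfying (7), the scheme (4) has a unique $K$-valued solution for all $n$. Along any sequence of such meshes with $\Delta t\to0$, a subsequence of $(u_h)$ converges to an entropy solution of (1) with initial data $u_0$. The convergence holds almost everywhere and in $L^s_{loc}(\mathbb R\times[0,\infty))$ for all $s<\infty$.

*Proof:* Since $K$ is convex, $u^0\in K^{\mathbb Z}$. Condition (7) implies $\Delta x\to0$, so $u_h(\cdot,0)\to u_0$ in $L^1_{loc}$. Now apply Propositions 1 and 3. ∎

The isothermal law does not satisfy (P), but it only has to be changed below the lowest admissible pressure. Let $0<\rho_{min}<\rho_{max}<\mathrm e\,\rho_{min}$ and

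$$\Sigma=\Big\{\rho\ge\rho_{min},\ |v|\le c\ln\frac{\rho_{max}}{\rho}\Big\},\qquad \lambda_\Sigma=\min_\Sigma\,(c-|v|)=c\Big(1-\ln\frac{\rho_{max}}{\rho_{min}}\Big).$$

**Corollary 1 (isothermal flow):** Let $u_0$ take values in $\Sigma$ and let $0<\mu_0<\lambda_\Sigma$. There is a pressure law $\tilde p$, equal to $c^2\rho$ for $\rho\ge\rho_{min}$, to which Theorem 1 applies whenever $\mu\le\mu_0$ and $\Delta t$ is small enough.

As long as the resulting discrete densities are at least $\rho_{min}$, the discrete solution is the unique $\Sigma$-valued solution of the isothermal scheme. If this holds on $[0,t_{end})$ along the sequence of meshes, then the limit is an entropy solution of the isothermal equations on $[0,t_{end})$.

*Proof:* Let $\rho_*<\rho_{min}$. Choose a smooth function $\chi$ with $\chi(\rho)=\rho$ for $\rho\ge\rho_{min}$, $\chi''>0$ for $\rho<\rho_{min}$ and $\chi'(\rho_*)=0$. Define $\tilde p$ by the sound speed $\tilde c=c\chi/\rho$. Then (P) holds, and $\tilde c\ge c$ by the convexity of $\chi$.

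With $M=k(\rho_{max})$, we have

$$K\cap\{\rho\ge\rho_{min}\}=\Sigma,\qquad \lambda_{min}\ge c-M=\lambda_\Sigma-k(\rho_{min}).$$

Since $\chi\le\rho_{min}$ on $[\rho_*,\rho_{min}]$, we get $k(\rho_{min})\to0$ as $\rho_*\to\rho_{min}$. We fix $\rho_*$ such that $\lambda_{min}>\mu_0$. Then (7) holds for small $\Delta t$. The remaining claims follow because the two pressure laws agree on $\Sigma$. ∎

## 5 Networks

We now consider a finite network of pipes of finite length with the isothermal law. Each pipe $i$ has a cross-section $A_i$, a friction term, a mesh width $\Delta x_i$ and a reference density $\rho_{*,i}$. We use the sets

$$K_i=\Big\{\Big|\ln\frac{\rho}{\rho_{*,i}}\Big|+\frac{|v|}{c}\le\frac13\Big\},$$

for which $\lambda_{min}=2c/3$. One such set contains, for instance, all states between 49 and 69 bar with Mach number at most $0.16$. This is the pressure range of the first example in [10].

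### Coupling conditions

At a given node, we orient all adjacent pipes away from it, so that the node lies at $x=0$. A *coupling condition* is a closed set $\mathcal N$ of tuples $(d,(u_i)_i)$, where $d$ is a vector of boundary data or controls and $u_i\in K_i$ are the end values. We call it *monotone* if any two of its elements with the same $d$ satisfy

$$\sum_iA_i\,(m_i-m_i')(\ln\rho_i-\ln\rho_i')\le0 .\tag{15}$$

The following conditions, used in [10], are monotone.

- For a prescribed pressure, the sum in (15) vanishes.
- For equal pressures and a prescribed value of $\sum_iA_im_i$, it also vanishes. This covers junctions and prescribed demands.
- A compressor between pipes 1 and 2 has flows $q_{in}=-A_1m_1$ and $q_{out}=A_2m_2$. For a given power $N\ge0$ and positive constants $d_P,d_F,\vartheta$, it is described by
$$d_P\,q_{in}\big((\rho_2/\rho_1)^{\vartheta}-1\big)=N,\qquad q_{out}=q_{in}-\frac{d_F}{d_P}N,\qquad q_{in}\ge0,\quad\rho_2\ge\rho_1 .$$
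The sum in (15) equals $(q_{in}-q_{in}')\big(\ln(\rho_2/\rho_1)-\ln(\rho_2'/\rho_1')\big)$. It is nonpositive, since a larger flow cannot have a larger pressure ratio at the same power.

### Traces

In the two lemmas and the proofs below, we scale $c$ to 1 and drop the pipe index where possible. We use the exponential entropies of isothermal flow (compare [9]). For integers $|\alpha|\ge2$, let

$$\gamma_\alpha=\sqrt{1-1/\alpha},\qquad \eta_\alpha=\exp\big(\alpha(k+\gamma_\alpha v)\big)=\exp\Big(\alpha w-\frac{v}{1+\gamma_\alpha}\Big),\qquad F_\alpha=(v+\gamma_\alpha)\eta_\alpha .$$

These solve the entropy equations $F_k=v\eta_k+\eta_v$ and $F_v=\eta_k+v\eta_v$. So do the reflected pairs $\eta^-_\alpha(\rho,m)=\eta_\alpha(\rho,-m)$, $F_\alpha^-(\rho,m)=-F_\alpha(\rho,-m)$. On $K$ we have $\frac13<v+\gamma_\alpha<2$, and therefore

$$\eta_\alpha\asymp F_\alpha\asymp \mathrm e^{\alpha w},\qquad \eta^-_\alpha\asymp-F^-_\alpha\asymp \mathrm e^{\alpha z},\tag{16}$$

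where $\asymp$ denotes two-sided bounds with constants independent of $\alpha$. For $\alpha\ge2$ both entropies are convex, because they have the form $\rho\,G(1/\rho,m/\rho)$ with $G$ the exponential of a convex function.

Talamini [13] has proved the existence of strong traces for genuinely nonlinear $2\times2$ systems without source. We need them with friction and at the end of a pipe, so we give a short proof for our case. It uses Vasseur's blow-up method [14] and, like [13], level lines of entropy potentials.

**Lemma 2:** Let $u$ be a limit from Proposition 3 in one of the pipes. There is a $K$-valued function $\bar u(t)$ with $\operatorname*{ess\,lim}_{x\to0}u(x,\cdot)=\bar u$ in $L^1_{loc}$.

*Proof:* By (13), for each of the countably many pairs above, $F(u(x,\cdot))$ has a weak-$*$ limit $\bar F$ as $x\to0$ outside a null set. This limit is the boundary term in Green's formula.

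Let $\bar\nu_t$ be a Young measure generated by $u(x_l,\cdot)$ for such a sequence $x_l\to0$. Let $w^-(t)$ and $w^+(t)$ be the minimum and maximum of $w$ on its support. Since $\bar F_\alpha(t)=\int F_\alpha\,d\bar\nu_t$, (16) gives

$$\alpha^{-1}\ln\bar F_\alpha(t)\to w^\pm(t)\qquad(\alpha\to\pm\infty).\tag{17}$$

In particular, $w^\pm$ do not depend on the sequence. It suffices to prove $w^+=w^-$ almost everywhere, together with the analogous statement for $z$.

*Blow-up.* Almost every $t_0$ is a Lebesgue point of all the functions $\bar F$ and satisfies $\mathfrak m(B_\delta(0,t_0)\cap\{x>0\})=o(\delta)$. The second property is the standard density theorem for a measure which does not charge the line $x=0$.

Fix such a $t_0$ and write $\bar F_\alpha=\bar F_\alpha(t_0)$. By Lemma 1, a subsequence of $u(\delta x,t_0+\delta t)$ converges almost everywhere on $\{x>0\}$ to a function $V$ as $\delta\to0$. For each of our pairs, $\eta(V)_t+F(V)_x=0$, with constant boundary flux $\bar F(t_0)$. Hence there are Lipschitz functions $\Phi_\alpha$ with

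$$\partial_t\Phi_\alpha=F_\alpha(V)/\bar F_\alpha,\qquad\partial_x\Phi_\alpha=-\eta_\alpha(V)/\bar F_\alpha,\qquad\Phi_\alpha(0,t)=t .$$

*Ordering of the potentials.* The map $(x,t)\mapsto(x,s)=(x,\Phi_\alpha(x,t))$ is a bi-Lipschitz map of the half-plane onto itself. The level lines of $\Phi_\alpha$ have slope $dt/dx=1/(v+\gamma_\alpha)\in(0,3)$. Along almost every level line, the chain rule gives

$$\Phi_\alpha-\Phi_\beta=\frac{\gamma_\alpha-\gamma_\beta}{\bar F_\beta}\int_0^x\frac{\eta_\beta(V)}{v+\gamma_\alpha}\,dx'.$$

By continuity, $\gamma_\alpha>\gamma_\beta$ implies $\Phi_\alpha\ge\Phi_\beta$ everywhere.

Let $\Omega_\alpha=\{0<x<1,\ 0<\Phi_\alpha<1\}$, which has area at most 4. Using $ds\,dx=\bar F_\alpha^{-1}F_\alpha(V)\,dt\,dx$, we obtain

$$\int_0^1(\Phi_\alpha-\Phi_\beta)\big|_{x=1}\,ds=\frac{\gamma_\alpha-\gamma_\beta}{\bar F_\alpha\bar F_\beta}\iint_{\Omega_\alpha}\eta_\alpha(V)\eta_\beta(V),\qquad\iint_{\Omega_\alpha}F_\alpha(V)=\bar F_\alpha .\tag{18}$$

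*Conclusion.* For $N\ge2$ we have $\gamma_{-N}>\gamma_{-2N}>\gamma_N$, and all differences are comparable to $1/N$. Thus $\Phi_{-N}-\Phi_{-2N}\le\Phi_{-N}-\Phi_N$. By (16) and the first identity in (18),

$$\frac{1}{\bar F_{-2N}}\iint_{\Omega_{-N}}\mathrm e^{-3Nw(V)}\le\frac{C}{\bar F_N}.$$

By Hölder's inequality and the second identity in (18), the integral is at least $\bar F_{-N}^3/C$. Hence $\bar F_{-N}^3\,\bar F_N\le C\bar F_{-2N}$ with $C$ independent of $N$. Now (17) yields $-3w^-+w^+\le-2w^-$, so $w^+=w^-$.

For $z$, we apply the same argument after the substitution $(t,m)\mapsto(-t,-m)$ in $V$. This turns the conservation laws for the reflected pairs into those for the original ones. ∎

The computed end values could still oscillate in time and differ from $\bar u$. The next lemma is used to exclude this.

**Lemma 3:** Let $\bar u\in K$, and let $\langle\cdot\rangle$ denote integration against a probability measure $\nu$ on $K\cap\{z\le z(\bar u)\}$ with $\langle f\rangle=f(\bar u)$. Then

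$$\big\langle(m-\bar m)\ln(\rho/\bar\rho)\big\rangle\ge0,$$

with equality only for the point mass at $\bar u$.

*Proof:* By scaling the density we may assume $\bar\rho=1$. Put $s=\ln\rho$, $y=v-\bar v$ and $\zeta=\bar z-z=y-s\ge0$. Since $m^2/\rho=\rho y^2+2\bar vm-\bar v^2\rho$, the condition $\langle f\rangle=f(\bar u)$ means

$$\langle\rho y\rangle=\bar v\,(1-\langle\rho\rangle),\qquad\langle\rho y^2\rangle=(1-\bar v^2)(1-\langle\rho\rangle).$$

With $-\rho s\le1-\rho$, this gives

$$\langle\rho\zeta\rangle\le(1+\bar v)(1-\langle\rho\rangle)=\frac{\langle\rho y^2\rangle}{1-\bar v}.$$

From $\bar z\le\frac13$ and $\bar z=\bar w-2\bar v\le\frac13-2\bar v$, we get $\bar z\le\frac13-\frac23\bar v$. Hence $\zeta\le\frac23(1-\bar v)$, and therefore $\langle\rho\zeta^2\rangle\le\frac23\langle\rho y^2\rangle$.

Finally, we use the identity

$$(m-\bar m)s=\tfrac12\rho\,(y^2+s^2-\zeta^2)+\bar v(\rho-1)s .$$

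Since $|s|\le\frac23$, we have $0\le(\rho-1)s\le\frac32(\mathrm e^{2/3}-1)\rho s^2$. Together with $|\bar v|\le\frac13$, this yields

$$\langle(m-\bar m)s\rangle\ge\tfrac16\langle\rho y^2\rangle+\big(1-\tfrac12\mathrm e^{2/3}\big)\langle\rho s^2\rangle .$$

The claim follows from $\mathrm e^{2/3}<2$. ∎

### Convergence on networks

**Theorem 2 (networks):** Consider an isothermal network with monotone coupling conditions at all nodes, and let $t_{end}<\infty$. Suppose we are given a sequence of discrete solutions which satisfy (4) in the pipes and the coupling conditions at all time levels $n\ge1$. Assume that

- $\Delta t\to0$ and $\Delta x_i\le\frac43c\,\Delta t$ for all pipes,
- all grid values in pipe $i$ lie in $K_i$,
- the discrete initial data and node data converge in $L^1$ to $u_0$ and $d$, respectively.

Then a subsequence converges in $L^1$ to an entropy solution in every pipe. The computed end values, regarded as step functions of time, converge in $L^1(0,t_{end})$ to its strong traces $\bar u_i$. At every node, $(d(t),(\bar u_i(t))_i)\in\mathcal N$ for almost all $t$.

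*Proof:* Proposition 3 and Lemma 2 provide the limit and its traces. Fix a node. After passing to a further subsequence, the vector of its end values generates a Young measure $\nu_t$. We denote integration against it by $\langle\cdot\rangle$. Since the node data converge strongly and $\mathcal N$ is closed, $\nu_t$ is supported on $\{(u_i)_i:(d(t),(u_i)_i)\in\mathcal N\}$.

In an adjacent pipe, we test (14) for a convex pair with $\psi(t)\theta(x/\delta)$. Here $0\le\psi\in C^1_0(0,t_{end})$, and $\theta\ge0$ is a cutoff function with $\theta(0)=1$. The boundary value of $Q_h$ is $F$ evaluated at the computed end value. Letting first $\Delta t\to0$ and then $\delta\to0$, we obtain a boundary inequality of the type introduced in [6]:

$$\langle F(u_i)\rangle\ge F(\bar u_i(t))\qquad\text{for almost all }t .$$

The entropies $\pm\rho$ and $\pm m$ give $\langle f(u_i)\rangle=f(\bar u_i)$. By (16), the entropies $\eta^-_\alpha$ with $\alpha\ge2$ give $\langle \mathrm e^{\alpha z(u_i)}\rangle\le C\mathrm e^{\alpha z(\bar u_i)}$. Letting $\alpha\to\infty$ shows that $z(u_i)\le z(\bar u_i)$ on the support of $\nu_t$. Thus Lemma 3 applies to every marginal of $\nu_t$.

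On the other hand, integrating (15) against $\nu_t\otimes\nu_t$ and using $\langle m_i\rangle=\bar m_i$ gives

$$\sum_iA_i\big\langle(m_i-\bar m_i)\ln(\rho_i/\bar\rho_i)\big\rangle\le0 .$$

By Lemma 3, every term vanishes and $\nu_t$ is the point mass at $(\bar u_i(t))_i$. This proves both the strong convergence of the end values and the coupling condition. ∎

## 6 Conclusion

The mesh condition which makes the box scheme monotone for a scalar law also makes it entropy stable for the subsonic Euler system, for all convex entropies at once. This gives subsequential convergence in the presence of shocks and at arbitrarily large Courant numbers. For the Cauchy problem under (P), with the slightly stronger mesh condition (7), the scheme itself provides the required bounds. For the isothermal law, we have assumed a lower pressure bound on the real line and the bounds defining $K_i$ on networks. It remains open to derive these bounds from the data, uniformly in the mesh, and to show that the whole sequence converges.
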